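\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}

\newcommand{\algname}{\textsc{Scaff-PD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x^{\star}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\Lc}{L_{\lambda x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf A Short Convergence Proof for \algname}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
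\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of both convergence theorems for \algname, the distributionally robust federated method of Yu, Karimireddy, Ma and Jordan. The first is an $O(1/R^2+\zeta^2/R)$ rate for strongly convex losses. The second is an accelerated linear rate when the dual regularizer is also strongly convex. Both follow from one contraction inequality for a sum of two squared distances, and client drift is bounded by the triangle inequality alone. The proof covers stochastic gradients, any number of local steps and the original step sizes, with explicit constants. A variant of it removes the global Lipschitz assumption on the losses.
\end{abstract}

\section{Introduction}

A model that minimizes the average loss over a federation can serve some clients poorly. A standard remedy is to let an adversary choose the weights of the clients \citep{mohri}, which leads to
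\begin{equation}\label{eq:dro}
\min_{x\in\R^d}\max_{\lambda\in\Lambda}\Big\{F(x,\lambda):=\sum_{i=1}^N\lambda_i f_i(x)-\psi(\lambda)\Big\}.
\end{equation}
\citet{yu} proposed \algname\ for this problem. It combines an extrapolated update of $\lambda$ with bias-corrected local updates of $x$. Their main results, Theorems 5.1 and 5.5 of that paper, say that it converges at the rates of centralized primal-dual methods.

Their proof uses ten lemmas. It unrolls a recursion to bound client drift by a gradient norm, and cancels that norm with a separate lower bound on the server step. It transfers strong convexity from the local iterates to the server iterate. It then builds one potential for each theorem, each with an indefinite cross term and with auxiliary parameters to tune. We ask:
\begin{center}
\parbox{0.88\textwidth}{\emph{How much of this machinery do the two theorems need?}}
\end{center}

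\subsection{Our Contributions}
We derive both theorems from two short lemmas. The entire proof is in Appendices~\ref{app:lemmas} and~\ref{app:conv}, and it rests on three observations.

\paragraph{Drift.} The local directions in a round are close to one another, and the server follows their average. Every local iterate therefore lies near the segment from $x^r$ to $x^{r+1}$. This bounds the drift directly by the server step, so the recursion, the gradient norm and the lower bound all disappear.

\paragraph{Curvature.} Strong convexity in $x$ is needed only once, as the quadratic growth of $F(\cdot,\ls)$ around $\xs$. This term sits inside the duality gap, which the original proof discards. Keeping it lets us use plain convexity at the local iterates, and saves a factor of four in the modulus.

\paragraph{Extrapolation.} An extrapolated dual step is an ordinary proximal step from a shifted center. If the dual error is measured at that center, the potential is a sum of two squares. It has no cross term to estimate and no free parameter, and it serves both theorems.

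\section{Related Work}

\paragraph{Federated DRO.} The algorithm, its step sizes and the two rates are due to \citet{yu}, and we know of no other proof of their theorems. \citet{nakakita} extend the method to possibly negative weights, with a derivation modeled on the original one. We do not treat that extension. \citet{lan} obtain optimal communication bounds for risk-averse problems with different algorithms.

\paragraph{Primal-dual methods.} The step-size schedules go back to \citet{cp}, who also exploit strong convexity at the saddle point. \citet{ha} treat nonbilinear couplings, \citet{bot} nonsmooth ones, and \citet{zag} stochastic gradients. None of these has local steps. Our potential is what one gets from that of \citet{ha} by choosing its free parameter to complete a square. The shifted center is in the spirit of the correction steps of \citet{ss} and \citet{tseng}. For a local analysis of a related method with nonlinear coupling, see \citet{cv}.

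\paragraph{Local steps.} The drift correction comes from \textsc{Scaffold} \citep{scaffold}, and the form used here also appears in FedLin \citep{fedlin}. The three-point inequality \eqref{eq:three} is standard in this literature. \citet{dai} analyze \textsc{Scaffold} for minimization using convexity on the clients and strong convexity only after aggregation, which parallels our second observation.

\section{Problem Setup}\label{sec:setup}

\textbf{Notation.} Write $f=(f_1,\dots,f_N)$, and let $\mathbf 1\in\R^N$ be the all-ones vector. Norms are Euclidean. Fix any saddle point $(\xs,\ls)$ of \eqref{eq:dro}. Our $L$ and $\mu$ are the constants $L_{xx}$ and $\mu_x$ of \citet{yu}.

\medskip\noindent
\textbf{Assumptions.} We work under the following hypotheses.

\begin{assumption}[Convexity and smoothness]\label{as:convex}
Each $f_i:\R^d\to\R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu\le L$. The function $\psi:\R^N\to\R$ is $\mu_\lambda$-strongly convex, where $\mu_\lambda\ge0$. The set $\Lambda$ is a nonempty closed convex subset of the probability simplex.
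\end{assumption}

\begin{assumption}[Coupling]\label{as:lip}
For some $\phi:\R^d\to\R$, the map $\ell=f-\phi\mathbf 1$ is $\Lc$-Lipschitz.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
Given the earlier rounds and its query point $u$, each stochastic gradient $g_i(u)$ has mean $\nabla f_i(u)$ and mean squared error at most $\zeta^2$.
\end{assumption}

\begin{remark}
\citet{yu} state Assumption~\ref{as:lip} with $\phi=0$. Read literally, that case is empty, because a strongly convex function on $\R^d$ is not Lipschitz. Our proof does not exploit this conflict. Allowing $\phi$ weakens the hypothesis and makes it satisfiable, for example by logistic losses with a common ridge penalty $\phi$. Theorem~\ref{thm:jac} dispenses with it altogether. The original proof also requires the weights to lie in the simplex (see Lemmas A.2, A.3 and A.5 there).
\end{remark}

We use two textbook facts. First, for all $u,v\in\R^d$,
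\begin{equation}\label{eq:quad}
\tfrac{\mu}{2}\|v-u\|^2\le f_i(v)-f_i(u)-\ip{\nabla f_i(u)}{v-u}\le\tfrac L2\|v-u\|^2 .
\end{equation}
The second is \emph{quadratic growth}: if $u$ minimizes a $\nu$-strongly convex function $H$ over a convex set, then $H(v)\ge H(u)+\frac\nu2\|v-u\|^2$ for all $v$ in that set.

\section{The \algname\ Algorithm}

We recall the method of \citet{yu}. Start from $x^{-1}=x^0$ and $\lambda^0\in\Lambda$. Round $r=0,1,\dots$ has three parts.

\medskip\noindent
\textbf{Dual update.} The server collects the exact losses $f(x^r)$ and sets
\begin{equation}\label{eq:dual}
\begin{aligned}
s^r&=(1+\theta_r)f(x^r)-\theta_r f(x^{r-1}),\\
\lambda^{r+1}&=\argmin_{\lambda\in\Lambda}\Big\{\psi(\lambda)-\ip{s^r}{\lambda}+\frac{1}{2\sigma_r}\|\lambda-\lambda^r\|^2\Big\}.
\end{aligned}
\end{equation}
\textbf{Local steps.} With $c_i=g_i(x^r)$ and $c=\sum_i\lambda_i^{r+1}c_i$, client $i$ starts at $u_{i,0}=x^r$ and computes
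\begin{equation}\label{eq:local}
p_{i,j}=g_i(u_{i,j})-c_i+c,\qquad u_{i,j+1}=u_{i,j}-\eta_r\,p_{i,j}\qquad(0\le j<J).
\end{equation}
\textbf{Aggregation.} The server sets
\begin{equation}\label{eq:primal}
x^{r+1}=x^r-\tau_r\sum_{i=1}^N\lambda_i^{r+1}\,\frac{x^r-u_{i,J}}{\eta_rJ}.
\end{equation}
Throughout, $J\ge1$ is arbitrary and $0<J\eta_r\le\tau_r$. This is the original convention $\tau_r=J\eta_\ell\eta_g$ with $\eta_g\ge1$.

\section{Theoretical Analysis}

We state the two theorems with explicit constants, and then an extension.

\subsection{Strongly-convex-concave Setting}

\begin{condition}\label{cond:scc}
Choose $\tau_0,\gamma_0>0$ with $12L\tau_0+2\Lc^2\gamma_0\tau_0^2\le1$. Put $\sigma_{-1}=\gamma_0\tau_0$ and
\[
\sigma_r=\gamma_r\tau_r,\qquad\theta_r=\sigma_{r-1}/\sigma_r,\qquad\gamma_{r+1}=\gamma_r(1+\mu\tau_r),\qquad\tau_{r+1}=\tau_r\sqrt{\gamma_r/\gamma_{r+1}} .
\]
\end{condition}

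\begin{theorem}[Theorem 5.1 of Yu et al.]\label{thm:scc}
Under Assumptions~\ref{as:convex}--\ref{as:noise} and Condition~\ref{cond:scc}, for every $R\ge1$,
\[
\E\|x^R-\xs\|^2\le\frac{9}{(\mu\tau_0R)^2}\Big[\|x^0-\xs\|^2+\frac{1}{\gamma_0}\|\lambda^0-\ls\|^2\Big]+\frac{54\,\zeta^2}{\mu^2R}.
\]
In particular, $O(1/\sqrt\varepsilon+\zeta^2/\varepsilon)$ rounds give mean squared error at most $\varepsilon$.
\end{theorem}

\begin{remark}
The condition displayed in \citet{yu} leaves $\tau_r$ unspecified. Their proof of Theorem B.6 supplies the rule for $\tau_{r+1}$ above, together with a slightly stricter bound on $\tau_0$. Their Remark B.4 also replaces $\mu$ by $\mu/4$ in the schedule. We do not need this replacement, but we cover it, since Assumption~\ref{as:convex} remains true for a smaller $\mu$.
\end{remark}

\subsection{Strongly-convex-strongly-concave Setting}

Now let $\mu_\lambda>0$.

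\begin{condition}\label{cond:scsc}
The parameters $\tau,\sigma>0$ and $\theta\in(0,1)$ do not depend on $r$, and for some constants $a,b\ge1$,
\[
\mu\tau=a\,\frac{1-\theta}{\theta},\qquad\mu_\lambda\sigma=b\,\frac{1-\theta}{\theta},\qquad12L\tau+2\Lc^2\theta\tau\sigma\le1 .
\]
\end{condition}

These are the requirements behind the $O(\cdot)$ notation in the original condition; see the proof of Lemma B.8 in \citet{yu}, where $a\ge4$ and $b\ge1$.

\begin{theorem}[Theorem 5.5 of Yu et al.]\label{thm:scsc}
Under Assumptions~\ref{as:convex}--\ref{as:noise} and Condition~\ref{cond:scsc}, for every $R\ge0$,
\[
\mu\,\E\|x^R-\xs\|^2\le\theta^R\Delta_0+7a^2(1-\theta)\frac{\zeta^2}{\mu},
\qquad
\Delta_0:=\mu\|x^0-\xs\|^2+\frac ab\,\mu_\lambda\|\lambda^0-\ls\|^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:scsc}
Given $\varepsilon>0$, take $a=b=1$ and $\theta=K/(1+K)$, where
\[
K=\frac{12L}{\mu}+\sqrt{\frac{2\Lc^2}{\mu\mu_\lambda}}+\frac{14\zeta^2}{\mu\varepsilon}.
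\]
Then Condition~\ref{cond:scsc} holds, and $\mu\,\E\|x^R-\xs\|^2\le\varepsilon$ whenever $R\ge(1+K)\log(2\Delta_0/\varepsilon)$.
\end{corollary}

\subsection{Losses That Are Not Lipschitz}

Assumption~\ref{as:lip} fails for least-squares losses with different Hessians. The following extension covers them, since it asks only for a bound at the solution. It is not used in proving the results above.

\begin{theorem}\label{thm:jac}
Let $A$ be the matrix with rows $\nabla f_i(\xs)^\top$. If Assumption~\ref{as:lip} is replaced by $\|A\|_{\rm op}\le\Lc$, then Theorems~\ref{thm:scc} and~\ref{thm:scsc} hold with $25\zeta^2$ in place of $\zeta^2$ in their bounds.
\end{theorem}

\section{Conclusions}
Both guarantees for \algname\ come from a single contraction inequality, read with two step-size schedules. As in the original analysis, the bounds hold uniformly in the number of local steps, but do not improve with it. It would be interesting to identify when local steps provably reduce the number of rounds for this method.

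\appendix

\section{Technical Lemmas}\label{app:lemmas}

Fix a round $r$. We drop the index $r$ and write $+$ for $r+1$. Let $\E_r$ denote expectation given the earlier rounds, and let $|X|=(\E_r\|X\|^2)^{1/2}$ be the corresponding $L^2$ norm. The earlier rounds determine $x$ and $\lambda^+$, so
\[
\avg z_{i,j}:=\frac1J\sum_{i=1}^N\sum_{j=0}^{J-1}\lambda_i^+z_{i,j}
\]
is a convex combination with fixed weights. The control variates cancel in this average, and \eqref{eq:primal} becomes
\[
x^+=x-\tau G,\qquad G:=\avg p_{i,j}=\avg g_i(u_{i,j}).
\]
Define the length of the server step and the drift by
\[
m=|x^+-x|,\qquad D=\max_{i,\;j<J}\ \max\big\{|u_{i,j}-x|,\ |u_{i,j}-x^+|\big\}.
\]
Both are finite, since the gradients are Lipschitz and the noise has finite variance.

\begin{lemma}[Drift]\label{lem:drift}
If $12L\tau\le1$, then $D\le\frac65(m+4\tau\zeta)$.
\end{lemma}

\begin{proof}
We have $|p_{i,j}-c|=|g_i(u_{i,j})-g_i(x)|\le LD+2\zeta$. By averaging, $|G-c|$ obeys the same bound, so $|p_{i,j}-G|\le2LD+4\zeta$. Summing the local steps and using $j\eta\le\tau$ gives
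\[
|u_{i,j}-(x-j\eta G)|\le\tau(2LD+4\zeta)\le D/6+4\tau\zeta .
\]
The point $x-j\eta G$ lies on the segment from $x$ to $x^+$. Hence $D\le m+D/6+4\tau\zeta$.
\end{proof}

Next define the shifted center $y^r$ and the potential $V_r$ by
\[
q^r=\ell(x^r)-\ell(x^{r-1}),\qquad y^r=\lambda^r+\theta_r\sigma_rq^r,\qquad
V_r=\frac{\|x^r-\xs\|^2}{\tau_r}+\frac{\|y^r-\ls\|^2}{\sigma_r}.
\]
Note that $y^0=\lambda^0$.

\begin{lemma}[Contraction]\label{lem:main}
Put $\beta=\theta_{r+1}\sigma_{r+1}$, and suppose that
\begin{equation}\label{eq:steps}
\frac{1}{\theta_{r+1}\tau_{r+1}}\le\frac1{\tau_r}+\mu,\qquad
\frac1\beta\le\frac1{\sigma_r}+\mu_\lambda,\qquad
12L+2\beta\Lc^2\le\frac1{\tau_r}.
\end{equation}
Then $\E_rV_{r+1}\le\theta_{r+1}\,(V_r+6\tau_r\zeta^2)$.
\end{lemma}

\begin{proof}
Write $e=x^+-\xs$, $\delta=\lambda^+-\ls$ and $\bar G=\avg\nabla f_i(u_{i,j})$.

\emph{Dual step.} Up to a constant, the objective in \eqref{eq:dual} is $\psi(\cdot)-\ip{s-\theta q}{\cdot}+\frac1{2\sigma}\|\cdot-y\|^2$, which is $(1/\beta)$-strongly convex. Quadratic growth from $\lambda^+$ to $\ls$ gives
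\[
\frac{\|\delta\|^2}{\beta}\le\frac{\|y-\ls\|^2}{\sigma}+2\big[\psi(\ls)-\psi(\lambda^+)+\ip{s-\theta q}{\delta}\big].
\]
Since $\ls$ maximizes $F(\xs,\cdot)$, we have $\psi(\ls)-\psi(\lambda^+)\le-\ip{f(\xs)}{\delta}$. Now expand the square of $y^+-\ls=\delta+\beta q^+$ and use $|q^+|\le\Lc m$. With $t:=s-\theta q+q^+-f(\xs)$, this yields
\begin{equation}\label{eq:A}
\frac{|y^+-\ls|^2}{\beta}\le\frac{\|y-\ls\|^2}{\sigma}+2\,\E_r\ip t\delta+\beta\Lc^2m^2 .
\end{equation}

\emph{Coupling.} The vector $t$ differs from $f(x^+)-f(\xs)$ by a multiple of $\mathbf 1$, and $\ip{\mathbf 1}{\delta}=0$. Smoothness and convexity at $u_{i,j}$ give
\begin{equation}\label{eq:three}
f_i(x^+)-f_i(\xs)\le\ip{\nabla f_i(u_{i,j})}{e}+\tfrac L2\|x^+-u_{i,j}\|^2 .
\end{equation}
Quadratic growth of $F(\cdot,\ls)$ gives $\ip{\ls}{f(x^+)-f(\xs)}\ge\frac\mu2\|e\|^2$. Subtracting this from the average of \eqref{eq:three}, we get
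\begin{equation}\label{eq:B}
2\,\E_r\ip t\delta\le2\,\E_r\ip{\bar G}{e}-\mu|e|^2+LD^2 .
\end{equation}

\emph{Primal step.} Squaring $x-\xs=e+\tau G$ gives $2\tau\,\E_r\ip Ge=\|x-\xs\|^2-|e|^2-m^2$. The noise $\bar G-G$ has mean zero and $|\bar G-G|\le\zeta$, so $\E_r\ip{\bar G-G}{e}=\E_r\ip{\bar G-G}{x^+-x}\le\zeta m$. Thus
\begin{equation}\label{eq:C}
2\,\E_r\ip{\bar G}{e}\le\frac{\|x-\xs\|^2-|e|^2-m^2}{\tau}+2\zeta m .
\end{equation}

Adding \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C}, and using the first inequality in \eqref{eq:steps}, we obtain
\begin{equation}\label{eq:sum}
\frac{\E_rV_{r+1}}{\theta_{r+1}}\le V_r-\Big(\frac1\tau-\beta\Lc^2\Big)m^2+LD^2+2\zeta m .
\end{equation}
Lemma~\ref{lem:drift} gives $D^2\le3m^2+48\tau^2\zeta^2$, so $LD^2\le3Lm^2+4\tau\zeta^2$. Also $2\zeta m\le m^2/(2\tau)+2\tau\zeta^2$. The total coefficient of $m^2$ is then $3L+\beta\Lc^2-1/(2\tau)$, which is nonpositive by \eqref{eq:steps}.
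\end{proof}

\section{Convergence of \algname}\label{app:conv}

\subsection{Strongly-convex-concave Setting}

\begin{proof}[Proof of Theorem~\ref{thm:scc}]
Under Condition~\ref{cond:scc}, the product $\tau_r\sigma_r=\gamma_r\tau_r^2$ is constant. Therefore
\[
\theta_{r+1}=\tau_{r+1}/\tau_r=(1+\mu\tau_r)^{-1/2},\qquad\beta=\sigma_r,\qquad\tau_r\le\tau_0,
\]
and \eqref{eq:steps} holds in every round. Lemma~\ref{lem:main} now reads $\E V_{r+1}/\tau_{r+1}\le\E V_r/\tau_r+6\zeta^2$, so
\[
\E\|x^R-\xs\|^2\le\tau_R\,\E V_R\le\tau_R^2\,\big(V_0/\tau_0+6R\zeta^2\big).
\]
Since $\sqrt{1+z}\ge1+z/3$ on $[0,3]$ and $\mu\tau_r\le1/12$, we have $1/\tau_{r+1}\ge1/\tau_r+\mu/3$. Hence $\tau_R\le3/(\mu R)$, which gives the theorem.
\end{proof}

\subsection{Strongly-convex-strongly-concave Setting}

\begin{proof}[Proof of Theorem~\ref{thm:scsc}]
Condition~\ref{cond:scsc} implies \eqref{eq:steps}, because $a,b\ge1$. Iterating Lemma~\ref{lem:main} gives
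\[
\E V_R\le\theta^RV_0+\frac{6\theta\tau\zeta^2}{1-\theta}=\theta^RV_0+\frac{6a\zeta^2}{\mu}.
\]
Multiply by $\mu\tau=a(1-\theta)/\theta$, and use $\mu\tau V_0=\Delta_0$ and $1/\theta=1+\mu\tau/a\le13/12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scsc}]
Let $P$ and $Q$ be the first two terms of $K$. Since $\mu\tau=\mu_\lambda\sigma=1/K$, we have $12L\tau+2\Lc^2\theta\tau\sigma\le P/K+(Q/K)^2\le1$. Since $1-\theta=1/(1+K)$ and $\theta^R\le\exp(-R/(1+K))$, each term of the bound in Theorem~\ref{thm:scsc} is at most $\varepsilon/2$.
\end{proof}

\section{Additional Result: Removing the Lipschitz Assumption}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
Redefine $q^r=A(x^r-x^{r-1})$. Lemma~\ref{lem:drift}, \eqref{eq:A} and \eqref{eq:C} hold as before, so only \eqref{eq:B} needs a substitute. Put
\[
h=x-x^{r-1},\qquad\bar x=x+\theta h,\qquad w=\bar x-x^+,
\]
so that $t=s-Aw-f(\xs)$. Both step-size conditions give $\theta\le1$.

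Apply \eqref{eq:quad} at $u=x$, once with $v=\bar x$ and once with $v=x^{r-1}$, and add with weights $1$ and $\theta$. The linear terms cancel, leaving
\[
0\le f_i(\bar x)-s_i\le L\theta\|h\|^2 .
\]
The right inequality, the identity $A^\top\ls=0$ and quadratic growth give
\[
\ip{\ls}{t}\ge\tfrac\mu2\|\bar x-\xs\|^2-L\theta\|h\|^2 .
\]
The left inequality and \eqref{eq:quad}, used first at $\xs$ and then at $u=u_{i,j}$, give
\begin{align*}
t_i&\le f_i(\bar x)-f_i(\xs+w)+\tfrac L2\|w\|^2\\
&\le\ip{\nabla f_i(u)}{e}+\tfrac L2\|\bar x-u\|^2-\tfrac\mu2\|u-\xs-w\|^2+\tfrac L2\|w\|^2 .
\end{align*}
Since $2e=(\bar x-\xs)+(u-\xs-w)+(x^+-u)$, Cauchy--Schwarz with weights $1,1,2$ gives
\[
\|e\|^2\le\|\bar x-\xs\|^2+\|u-\xs-w\|^2+\tfrac12\|x^+-u\|^2 .
\]
Also $|\bar x-u|^2\le2\theta\|h\|^2+2D^2$ and $|w|^2\le2\theta\|h\|^2+2m^2$. Average the bound on $t_i$, subtract the bound on $\ip{\ls}{t}$, and use $\mu\le L$. The result is \eqref{eq:B}, and hence \eqref{eq:sum}, with $LD^2$ replaced by $L\big(6\theta\|h\|^2+2m^2+\frac52D^2\big)$.

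Let $W_r=V_r+6L\theta_r\|x^r-x^{r-1}\|^2$. By Lemma~\ref{lem:drift} and $12L\tau\le1$,
\[
\tfrac52LD^2\le3.6\,Lm^2+2.4\,\zeta m+4.8\,\tau\zeta^2 .
\]
By \eqref{eq:steps}, $11.6L+\beta\Lc^2\le29/(30\tau)$. Therefore
\[
\frac{\E_rW_{r+1}}{\theta_{r+1}}\le W_r-\frac{m^2}{30\tau}+4.4\,\zeta m+4.8\,\tau\zeta^2\le W_r+150\,\tau\zeta^2 ,
\]
where the last step maximizes over $m$. Since $W_0=V_0$ and $W_r\ge V_r$, Appendix~\ref{app:conv} applies with $W_r$ in place of $V_r$ and $25\zeta^2$ in place of $\zeta^2$.
\end{proof}

\end{document}
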